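# Worst-Case Loss of Limited Asynchrony in Multiuser MIMO Wireless Powered Communication Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an asynchronous multiuser multiple-input multiple-output (MIMO) wireless powered communication network (WPCN), every user switches from energy harvesting to data transmission at its own instant. This paper asks how much sum rate is lost when the users must share at most $M$ switching instants. We assume linear harvesting, full channel knowledge, and successive interference cancellation. For a power beacon with $N$ antennas, we study the worst relative loss over all channels, power budgets, numbers of users, and array sizes at the users and the base station. This loss always lies between $1/(4(M+1))$ and $1/(M+1)$, and it equals $1/2$ for the synchronous protocol $M=1$. As $M\to\infty$, we find its exact leading term in two regimes. It is $1/(2M)$ when $N^6\log^2M=o(M)$, and in particular for every fixed beacon array. It is $1/M$ when $N/M\to\infty$. The constant between these regimes is left open.**

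***Index Terms*—Asynchronous protocol, energy beamforming, multiple-input multiple-output (MIMO), wireless powered communication networks (WPCNs), worst-case analysis.**

## I. Introduction

A wireless powered communication network (WPCN) runs on energy that a power beacon (PB) radiates to its users. Each user collects this energy and then spends it on sending data to a base station (BS). The network must therefore decide, and announce, when each user changes from one mode to the other.

### A. Related Works and Motivations

The harvest-then-transmit protocol of [2] uses one switching instant for all users. It was extended to multiantenna systems in [3] and [4]. In the full-duplex networks of [5] and [6], users keep harvesting while others transmit, and time durations were optimized for single-antenna links.

Lee, Kim, Lee, and Lee [1] introduced the asynchronous multiuser MIMO protocol, where $K$ users have $K$ separate energy harvesting (EH) durations. They maximized the sum rate for a given order of the users. Their simulations showed a gain of about 18% over the synchronous protocol with nine users. Asynchronous operation has also been optimized for energy efficiency [7] and with reflecting surfaces [8], and user grouping was studied numerically in [9].

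The authors of [1] remarked that asynchrony trades control complexity against capacity, but they did not quantify this tradeoff. A natural measure of the complexity is the number $M$ of distinct switching instants. The frame then has at most $M+1$ phases, and $\lceil\log_2M\rceil$ bits tell a user which instant is its own. The works above optimize given protocols. To our knowledge, no channel-independent characterization of the loss as a function of $M$ is available.

### B. Contributions and Organization

Let $\Lambda_M(N)$ be the worst relative sum rate loss caused by using at most $M$ instants when the PB has $N$ antennas. We prove that

$$\frac{1}{4(M+1)}\le\Lambda_M(N)\le\frac1{M+1},\qquad \Lambda_1(N)=\frac12,$$

and that, as $M\to\infty$,

$$M\Lambda_M(N)\to\begin{cases}1/2,&\text{if }N^6\log^2M=o(M),\\ 1,&\text{if }N/M\to\infty.\end{cases}$$

The bound $1/(M+1)$ is elementary. It is the equal-sublot pipeline known from lot streaming [10]. The main results are the two limits. They show that the loss of the pipeline can be asymptotically halved for every fixed PB array, and that its constant cannot be improved for large arrays.

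Our proofs borrow several general ideas: shifted grids [11], the Shapley–Folkman argument [12], a determinant potential that counts periods of fast growth [13], and a matrix form of the logarithmic rate bound in [14].

Section II defines the problem. Section III constructs schedules with few instants, and Section IV constructs networks on which all such schedules lose rate. Section V combines the bounds, and Section VI concludes.

Logarithms are natural, $|\cdot|$ applied to a matrix is its determinant, $(x)^+=\max\{x,0\}$, and $\mathbf e_i$ is the $i$th unit vector. Constants in $\mathcal O(\cdot)$ are absolute.

## II. System Model

We use the model of [1]. The PB, the BS, and each of the $K$ users have $N$, $N_B$, and $N_U$ antennas, respectively. User $i$ has downlink channel $\mathbf G_i$, uplink channel $\mathbf H_i$, and EH efficiency $\eta_i$. We write $\boldsymbol\Gamma_i\triangleq\eta_i\mathbf G_i^H\mathbf G_i$. All channels are known. The BS removes the energy signal and performs successive interference cancellation.

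A *schedule* on the frame $[0,1)$ consists of switching instants $\tau_i\in[0,1]$ and piecewise constant covariance matrices $\mathbf Q(t)\succeq\mathbf 0$ at the PB and $\mathbf S_i(t)\succeq\mathbf 0$ at the users. It must satisfy $\mathbf S_i(t)=\mathbf 0$ for $t<\tau_i$, together with

$$\operatorname{tr}\mathbf Q(t)\le P_P,\qquad\int_0^1\operatorname{tr}\mathbf Q(t)\,dt\le P_A,\tag{1}$$

$$\int_0^1\operatorname{tr}\mathbf S_i(t)\,dt\le E_i\triangleq\int_0^{\tau_i}\operatorname{tr}(\boldsymbol\Gamma_i\mathbf Q(t))\,dt.\tag{2}$$

Without loss of generality, $0<P_A\le P_P$. The sum rate is

$$R=\int_0^1\log\Big|\mathbf I+\sum_{i=1}^K\mathbf H_i\mathbf S_i(t)\mathbf H_i^H\Big|\,dt.\tag{3}$$

The problem with limited asynchrony is

$$\text{(P1)}:\quad R_M\triangleq\sup R\quad\text{s.t. }(1),\ (2),\ \text{and }\{\tau_i\}\text{ takes at most }M\text{ values}.$$

Averaging the covariance matrices between consecutive instants preserves the constraints and, by concavity, does not reduce $R$. Hence $M+1$ constant phases suffice. The value $R_1$ is the synchronous optimum of [4], and $R_K$ is the optimum of [1] under the best order of the users. We study

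$$\Lambda_M(N)\triangleq\sup\Big(1-\frac{R_M}{R_K}\Big).\tag{4}$$

The supremum is over all networks with $N$ PB antennas and $R_K>0$, so that $K$, $N_B$, $N_U$, the channels, and the budgets are arbitrary. Adding unused antennas shows that $\Lambda_M(N)$ is nondecreasing in $N$.

We will also use frames of length $T\ge1$, with PB energy budget $P_AT$. If such a frame delivers $B$ nats, then rescaling time gives a schedule on $[0,1)$ with rate $B/T$.

## III. Designs With Few Switching Instants

Both designs in this section convert an arbitrary schedule, such as the one computed in [1], into a schedule with at most $M$ instants.

### A. Delayed Information Transmission

*Theorem 1:* In every network, $R_M\ge\frac{M}{M+1}R_K$. This guarantee is achieved with the instants $j/(M+1)$, $j=1,\dots,M$.

*Proof:* Take any schedule and extend the frame to length $1+1/M$. Keep the PB signal on $[0,1)$ and turn it off afterwards. Round each $\tau_i$ up to the set $\{1/M,2/M,\dots,1\}$, and delay all uplink signals by $1/M$. No user loses energy or transmits before its new instant. The number of delivered nats is unchanged, and rescaling proves the claim. ∎

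### B. Sampled Energy Transmission

If instants are rounded to the nearest grid point, half of the above delay suffices. The difficulty is that some users then lose energy. The next lemma shows that energy errors with zero weighted mean cost only a second-order amount of rate.

*Lemma 1:* Let $\mathbf X_i\succeq\mathbf 0$, $\mathbf X=\sum_i\mathbf X_i$, and $w_i=\operatorname{tr}((\mathbf I+\mathbf X)^{-1}\mathbf X_i)$. Then $w_i\ge0$, $\sum_iw_i\le\log|\mathbf I+\mathbf X|$, and for all $\theta_i>0$,

$$\log\Big|\mathbf I+\sum_i\theta_i\mathbf X_i\Big|\ge\log|\mathbf I+\mathbf X|+\sum_iw_i\log\theta_i.\tag{5}$$

*Proof:* Write each $\mathbf X_i$ as a sum of rank-one positive semidefinite matrices. By the Cauchy–Binet formula, the determinant on the left is a polynomial in $\{\theta_i\}$ with nonnegative coefficients. Its logarithm is therefore convex in $\{\log\theta_i\}$, and (5) is the tangent inequality at $\theta_i=1$. The bound on $\sum_iw_i$ follows by applying $x/(1+x)\le\log(1+x)$ to the eigenvalues of $\mathbf X$. ∎

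To keep the errors small, the PB will hold samples of its original covariance. The sampling points and holding times are the atoms and masses of the following measure.

*Lemma 2:* Let $\Delta>0$, let $d,L\ge1$ be integers, and put $\ell=dL^2\Delta$. For every bounded measurable $f:[0,\ell)\to\mathbb R^d$, there is a nonnegative measure $\nu$ of total mass $\ell$, consisting of at most $d(L+1)^2$ atoms in $[0,\ell)$, such that

$$\int f\,d\nu=\int_0^\ell f(t)\,dt,\qquad\nu([0,t])\le t+\frac\Delta2\quad\text{for }0\le t<\ell.\tag{6}$$

*Proof:* See Appendix A.

The construction is given in Algorithm 1. It has integer parameters $L,P\ge1$ and uses

$$d=N^2+1,\quad\ell=\frac1P,\quad\Delta=\frac{\ell}{dL^2},\quad\sigma=\frac\Delta L,\quad\zeta=\sqrt\sigma.$$

For the given schedule, let $W_i$ be the time integral of the weight $w_i$ in Lemma 1, evaluated at $\mathbf X_i=\mathbf H_i\mathbf S_i(t)\mathbf H_i^H$. Thus $\sum_iW_i\le R$. Define

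$$\mathbf Y_k=\frac{\sigma P_A}{N}\mathbf I+\int_0^{k\ell}\mathbf Q(t)\,dt,\qquad\bar E_i=\frac{\sigma P_A}{N}\operatorname{tr}\boldsymbol\Gamma_i+E_i.$$

Interval $k\in\{1,\dots,P\}$ is $[(k-1)\ell,k\ell)$. We call it *regular* if $\mathbf Y_k\preceq(1+\zeta)\mathbf Y_{k-1}$. User $i$ belongs to interval $k$ if $(k-1)\ell<\tau_i\le k\ell$, and to interval 1 if $\tau_i=0$. Users with $E_i=0$ never transmit. They follow Step 3 below but are omitted from all sums.

**Algorithm 1: Conversion of a given schedule.**

1. On each regular interval $k$, obtain $\nu$ from Lemma 2 with $f=(\mathbf Q,f_k)$. Here $\mathbf Q$ is viewed as a vector in $\mathbb R^{N^2}$, and
$$f_k(t)=\sum_{i\text{ in interval }k,\ \tau_i>t}\frac{W_i}{\bar E_i}\operatorname{tr}(\boldsymbol\Gamma_i\mathbf Q(t)).$$
On the other intervals, let $\nu$ be Lebesgue measure.
2. Use a frame of length $1+\sigma+\Delta/2$. The PB first sends $(P_A/N)\mathbf I$ for time $\sigma$. It then runs through $t\in[0,1)$ in order, applying $\mathbf Q(t)$ for time $\nu(dt)$, and turns off.
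3. User $i$ switches at $\sigma+\nu([0,\tau_i))$ if its interval is regular, and at $\sigma+\frac\Delta2\lceil2\tau_i/\Delta\rceil$ otherwise.
4. User $i$ transmits with covariance $\theta_i\mathbf S_i(t-\sigma-\Delta/2)$, where $\theta_i=\hat E_i/\bar E_i$ and
$$\hat E_i=\frac{\sigma P_A}{N}\operatorname{tr}\boldsymbol\Gamma_i+\int_{[0,\tau_i)}\operatorname{tr}(\boldsymbol\Gamma_i\mathbf Q)\,d\nu.$$
5. Rescale the frame to length one.

*Theorem 2:* There is an absolute constant $C$ such that, for all $M\ge2$ and $N\ge1$,

$$\Lambda_M(N)\le\frac{1+C\varepsilon}{2M},\qquad\text{where }\varepsilon\triangleq\Big(\frac{N^6\log^2M}{M}\Big)^{1/7}.\tag{7}$$

*Proof:* See Appendix B.

The bound (7) does not depend on $K$, $N_B$, $N_U$, or the signal-to-noise ratio. The reason is that the energy errors of all users are controlled through one $N\times N$ matrix.

## IV. Worst-Case Networks

### A. Pools of Users

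A *pool* is a set of users with the same uplink matrix $\mathbf H$. We place different pools on disjoint sets of BS antennas, so their rates add. A pool with total transmit power $p$ has rate at most

$$F(p)=\max_{\mathbf S\succeq\mathbf 0,\ \operatorname{tr}\mathbf S\le p}\log|\mathbf I+\mathbf H\mathbf S\mathbf H^H|.$$

Equality holds when all transmitting members use multiples of the maximizer. An *ideal network* is obtained by replacing the function $F$ of each pool with a power law $cp^b$, where $c>0$ and $0<b<1$ may depend on the pool.

*Lemma 3:* Suppose that an ideal network with $N$ PB antennas has a schedule of rate at least $A>0$, and that all its schedules with at most $M$ instants have rate at most $B$. Then $\Lambda_M(N)\ge1-B/A$.

*Proof:* See Appendix C.

All networks below have $P_A=P_P=1$. For a schedule with at most $M$ instants, let $t^-$ be the largest element of $\{0,\tau_1,\dots,\tau_K\}$ not exceeding $t$. The instants cut $[\alpha,1]$ into at most $M+1$ pieces, so the Cauchy–Schwarz inequality gives

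$$\int_\alpha^1\big(t-\max\{t^-,\alpha\}\big)\,dt\ge\frac{(1-\alpha)^2}{2(M+1)},\qquad0\le\alpha<1.\tag{8}$$

Our reference schedule for a pool of $n$ users is the *staircase*. With $J_i=[(i-1)/n,i/n)$, user $i$ switches at $i/n$ and, if $i<n$, spends its energy uniformly on $J_{i+1}$. If a function $p^\star\ge0$ satisfies $E_i\ge\int_{J_i}p^\star$ for all $i$, then concavity of $F$ shows that the pool achieves at least

$$\int_0^{1-1/n}F(p^\star(t))\,dt.\tag{9}$$

### B. Single-Antenna Power Beacon

*Theorem 3:* The following hold for all $M,N\ge1$.

1. $\Lambda_1(N)=1/2$, and this value is approached with two users and a single-antenna PB.
2. $\Lambda_M(N)\ge1-\sqrt{M/(M+1)}$.
3. Some network in which all nodes have one antenna satisfies $1-R_M/R_K\ge1/(4(M+1))$.

*Proof:* It suffices to take $N=1$.

For part 1, use two single-user pools with $\Gamma_i=1$ and rate functions $p^b$ and $p^{1-b}$. With a common instant $\tau$, the weighted arithmetic–geometric mean inequality bounds the rate by

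$$\tau^b(1-\tau)^{1-b}+\tau^{1-b}(1-\tau)^b\le1.$$

The instants $b$ and $1-b$ achieve $2b^b(1-b)^{1-b}$, which tends to 2 as $b\to0$. Lemma 3 and Theorem 1 give the claim.

For parts 2 and 3, use one pool of $n$ users with $\Gamma_i=\int_{J_i}p^\star(t)/t\,dt$, where $p^\star$ is chosen below. With $Q(t)=1$, the staircase achieves (9). In any schedule, $E_i\le\Gamma_i\tau_i$, and user $i$ transmits only when $t^-\ge\tau_i$. Hence the total power $p(t)$ vanishes when $t^-=0$ and satisfies

$$\int_0^1\frac{p(t)}{t^-}\,dt\le\int_0^1\frac{p^\star(t)}{t}\,dt.\tag{10}$$

For part 2, take $F(p)=2\sqrt p$ and $p^\star(t)=t^2$. Then (9) tends to 1 as $n\to\infty$. By (8) with $\alpha=0$ and (10), every schedule with at most $M$ instants has

$$R\le2\Big(\int_0^1t^-dt\Big)^{1/2}\Big(\int_0^1\frac{p(t)}{t^-}dt\Big)^{1/2}\le\sqrt{\frac M{M+1}}.$$

Lemma 3 completes this part.

For part 3, take $H_i=1$, so that $F(p)=\log(1+p)$, and let $p^\star(t)=(10t-1)^+$. Then (9) tends to $R^\star=\log10-0.9<1.403$. Define

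$$\phi(t)=\max_{p\ge0}\Big\{\log(1+p)-\frac p{10t}\Big\},\qquad\phi(0)=0.$$

The maximum is attained at $p^\star(t)$. The function $\phi$ is nondecreasing, and $\phi'(t)=(t-0.1)/t^2\ge0.9$ on $[1/9,1]$. Using (10) and then (8),

$$R\le\int_0^1\Big(\phi(t^-)+\frac{p^\star(t)}{10t}\Big)dt=R^\star-\int_0^1\big(\phi(t)-\phi(t^-)\big)dt\le R^\star-\frac{16}{45(M+1)}.$$

Since $16/(45R^\star)>1/4$, a large enough $n$ proves the claim. ∎

Part 2 matches Theorem 2 to first order. Part 3 shows that a loss of order $1/M$ already occurs without multiple antennas.

### C. Large Power Beacon Array

*Theorem 4:* There is an absolute constant $C$ such that, for all $M\ge2$ and $N\ge1$,

$$\Lambda_M(N)\ge\frac1M\Big(1-\frac{C\log M}{M^{1/4}}-\frac{4M}{N}\Big).\tag{11}$$

*Proof:* See Appendix D.

The network behind Theorem 4 has one main user and one auxiliary user for each PB antenna. Three features work together:

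- The auxiliary users make it costly to skip antennas, which rules out the sampling of Section III-B.
- Main user $i$ receives a small bonus from antenna $i$, so it should not switch before that antenna has been used.
- Antenna $k$ does not charge the main users $i<k$. Thus, of two main users that share an instant, one must sit idle while the other collects its bonus.

This idle time adds a second loss of about $1/(2M)$ to the loss caused by (8).

## V. Resulting Tradeoff

Since $1-\sqrt{M/(M+1)}=1/(2M)+\mathcal O(M^{-2})$, Theorems 1–4 yield the following.

*Corollary 1:* Let $M\to\infty$, with $N$ possibly depending on $M$. If $N^6\log^2M=o(M)$, then $M\Lambda_M(N)\to1/2$. If $N/M\to\infty$, then $M\Lambda_M(N)\to1$.

In particular, the limits in $M$ and $N$ do not commute. For a small target loss in the worst case, a very large PB array needs twice as many instants as a fixed one. This amounts to one more control bit per user. Table I evaluates the closed-form bounds for small $M$.

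**TABLE I. Bounds on the worst-case fraction $1-\Lambda_M(N)$, valid for every $N$**

| $M$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| At least (Theorem 1) | 0.500 | 0.666 | 0.800 | 0.888 | 0.941 |
| At most (Theorem 3) | 0.500 | 0.817 | 0.895 | 0.943 | 0.971 |

All results remain valid if the order $\tau_1\le\cdots\le\tau_K$ is prescribed, as it is in [1]. Indeed, both conversions in Section III preserve the order. The rate bounds in Section IV hold for every order, and the users there can be labeled according to the reference schedule.

## VI. Conclusion

We have bounded the worst-case cost of limiting an asynchronous MIMO WPCN to $M$ switching instants. Full asynchrony can at most double the synchronous sum rate, and this factor is sharp. For large $M$, the worst-case loss is asymptotic to $1/(2M)$ for a fixed PB array and to $1/M$ when $N/M\to\infty$. The networks that approach these constants use many users and large arrays at the users and the BS, so typical channels may lose much less. The location of the transition in $N$ and the exact values of $\Lambda_M(N)$ for $M\ge2$ remain open.

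## Appendix A: Proof of Lemma 2

Divide $[0,\ell)$ into $dL$ blocks of length $L\Delta$. On the block $[0,L\Delta)$ and for $u\in(0,1)$, define a measure $\nu_u$ with the following $L+1$ atoms:

- mass $u\Delta$ at $u^2\Delta/2$;
- mass $\Delta$ at $(u+j-\frac12)\Delta$, for $j=1,\dots,L-1$;
- mass $(1-u)\Delta$ at $L\Delta-(1-u)^2\Delta/2$.

The atoms are listed in increasing order, and their total mass is $L\Delta$. At each atom, the cumulative mass exceeds the position by at most $\Delta/2$. For the first atom, this is the inequality $2u\le u^2+1$, and for the others it is immediate.

Now average over $u$ uniform on $(0,1)$. By a change of variables, the three groups of atoms give Lebesgue measure on $(0,\Delta/2)$, on $(\Delta/2,L\Delta-\Delta/2)$, and on $(L\Delta-\Delta/2,L\Delta)$, respectively.

Let $\nu_{k,u}$ be the translate of $\nu_u$ to block $k$, and set

$$\mathbf v_{k,u}=\Big(\mathbf e_k,\int f\,d\nu_{k,u}\Big)\in\mathbb R^{dL+d}.$$

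Then

$$\Big(1,\dots,1,\int_0^\ell f\,dt\Big)=\sum_k\int_0^1\mathbf v_{k,u}\,du.$$

In finite dimension, the mean of a bounded function lies in the convex hull of its range. Hence the left side lies in the cone generated by $\{\mathbf v_{k,u}\}$. By Carathéodory's theorem for cones, it is a nonnegative combination of at most $dL+d$ of these vectors.

Let $\nu$ be the same combination of the measures $\nu_{k,u}$. The coefficients within each block sum to one. Thus each block has mass $L\Delta$, and both statements in (6) hold. The number of atoms is at most $(dL+d)(L+1)=d(L+1)^2$. ∎

## Appendix B: Proof of Theorem 2

We apply Algorithm 1 to an arbitrary schedule of rate $R$.

*1) Feasibility:* On every interval, $\nu$ preserves both the length and the integral of $\mathbf Q$. The PB therefore meets the peak constraint and uses energy at most $(1+\sigma)P_A$.

By (6) and Step 3, user $i$ switches no earlier than $\sigma+\nu([0,\tau_i))$ and no later than $\sigma+\tau_i+\Delta/2$. It thus harvests at least $\hat E_i$ and does not transmit before switching. It spends at most $\theta_iE_i\le\theta_i\bar E_i=\hat E_i$.

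*2) Rate:* Users in irregular intervals have $\theta_i=1$. For a user in a regular interval $k$, both $\hat E_i$ and $\bar E_i$ lie between $\operatorname{tr}(\boldsymbol\Gamma_i\mathbf Y_{k-1})$ and $\operatorname{tr}(\boldsymbol\Gamma_i\mathbf Y_k)$. Hence $1/(1+\zeta)\le\theta_i\le1+\zeta$.

On this range, $\log\theta\ge\theta-1-\zeta^2/2$. To see this, note that $\theta-1-\log\theta$ is convex and is at most $\zeta^2/2$ at both endpoints.

Moreover, with integrals taken over a regular interval $k$,

$$\sum_{i\text{ in interval }k}W_i(\theta_i-1)=\int f_k\,d\nu-\int f_k\,dt=0.$$

By Lemma 1, the extended frame delivers at least

$$R+\sum_iW_i\log\theta_i\ge R-\frac{\zeta^2}{2}\sum_iW_i\ge\Big(1-\frac\sigma2\Big)R$$

nats. After rescaling, the rate is at least

$$\frac{1-\sigma/2}{1+\sigma+\Delta/2}R\ge\Big(1-\frac\Delta2\Big(1+\frac3L\Big)\Big)R.\tag{12}$$

*3) Number of instants:* All eigenvalues of $\mathbf Y_{k-1}^{-1}\mathbf Y_k$ are at least one. In an irregular interval, one of them exceeds $1+\zeta$, so $|\mathbf Y_k|>(1+\zeta)|\mathbf Y_{k-1}|$. We also have $|\mathbf Y_0|=(\sigma P_A/N)^N$, while the trace bound gives $|\mathbf Y_P|\le((1+\sigma)P_A/N)^N$. The number of irregular intervals is therefore at most

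$$n_0=\frac{N\log(1+1/\sigma)}{\log(1+\zeta)}.$$

Every new instant is $\sigma$, the end of the holding time of an atom, or one of the $2dL^2$ grid points of an irregular interval. Their number is at most

$$Pd(L+1)^2+1+2dL^2n_0.\tag{13}$$

*4) Parameters:* Let $c$ be a large absolute constant and $\varepsilon_0$ a small one, chosen in this order. If $\varepsilon\ge\varepsilon_0$, then (7) follows from Theorem 1 for any $C\ge1/\varepsilon_0$. Otherwise, set

$$L=\lceil1/\varepsilon\rceil,\qquad P=\Big\lfloor\frac{(1-c\varepsilon)M}{d(L+1)^2}\Big\rfloor.$$

We have $d(L+1)^2=\mathcal O(N^2\varepsilon^{-2})=\mathcal O(\varepsilon M)$. Hence $P\ge1$ and

$$(1-\mathcal O(\varepsilon))M\le1/\Delta\le M.$$

Since $1/\sigma\le LM$ and $L=\mathcal O(M)$,

$$1+2dL^2n_0=\mathcal O\big(N^3L^{5/2}M^{1/2}\log M\big)=\mathcal O(\varepsilon M).$$

The last step uses $N^3M^{1/2}\log M=\varepsilon^{7/2}M$, and the implied constant does not depend on $c$. For large enough $c$, the count (13) is thus at most $M$. By (12), the relative loss is at most $(1+\mathcal O(\varepsilon))/(2M)$. ∎

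## Appendix C: Proof of Lemma 3

Fix a pool with rate function $cp^b$, and let $m=1/b-1$. Consider a continuum of parallel channels indexed by $x>0$, with gains $\gamma x^{-m}$. Water-filling uses the power density $\pi(x)=(X^m-x^m)^+/\gamma$ for some $X\ge0$. The total power and the rate are

$$p=\frac{mX^{m+1}}{(m+1)\gamma},\qquad\int_0^Xm\log\frac Xx\,dx=mX.$$

The capacity is thus proportional to $(\gamma p)^b$. Choose $\gamma$ so that it equals $cp^b$.

For an integer $s\ge1$, let $\mathbf H$ be diagonal with squared entries $s\gamma(k/s)^{-m}$, $k=1,\dots,s^2$, and let $F_s$ be its rate function. Diagonal input covariances are optimal by Hadamard's inequality.

A power allocation $\{p_k\}$ defines the density $sp_k$ on $((k-1)/s,k/s]$. This density has the same total power, and the continuum gain on that interval is at least $\gamma(k/s)^{-m}$. Hence $F_s(p)\le scp^b$ for all $p$.

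Conversely, the allocation $p_k=\pi(k/s)/s$ is feasible because $\pi$ is nonincreasing. Its rate divided by $s$ is a Riemann sum of the monotone integrable function $m(\log(X/x))^+$. Hence $F_s(p)/s\to cp^b$ for every $p$.

Realize all pools in this way with a common $s$, padding matrices with zeros so that all users have the same number of antennas. The resulting network has $R_M\le sB$. The given ideal schedule uses finitely many power levels, so $R_K\ge(1-o(1))sA$ as $s\to\infty$. ∎

## Appendix D: Proof of Theorem 4

We may assume that $M\ge16$ and $N>4M$, since otherwise (11) is trivial for large $C$. Use the cells $J_i$ with $n=N$, and put

$$h=M^{-1/4}\le\tfrac12,\qquad b=1-h,\qquad z(t)=\max\{t,h\},$$

$$g_i=\int_{J_i}\Big(z-\frac{h^2}z\Big)dt,\qquad a_i=\int_{J_i}(1-t)^{h/b}dt.$$

Note that $\sum_ia_i=b$, $a_i\le1/N$, and $2\int_0^1z\,dt=1+h^2$. Let $V=1+h+h^2$.

We define an ideal network with $2N$ users. The $N$ main users form one pool with $F(p)=2\sqrt p$ and

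$$\boldsymbol\Gamma_i=g_i\sum_{k\le i}\mathbf e_k\mathbf e_k^H+h^2\mathbf e_i\mathbf e_i^H.$$

Auxiliary user $i$ forms its own pool, with $F(p)=(h/b)a_i^hp^b$ and $\boldsymbol\Gamma_i'=\mathbf e_i\mathbf e_i^H$.

*1) Reference schedule:* Let $\mathbf Q(t)=\mathbf e_i\mathbf e_i^H$ on $J_i$, and let both users with index $i$ switch at $i/N$. Main user $i$ harvests

$$g_i\frac iN+\frac{h^2}N\ge\int_{J_i}\Big(t\Big(z-\frac{h^2}z\Big)+h^2\Big)dt=\int_{J_i}z^2\,dt.$$

By (9), the main pool achieves at least $1+h^2-2/N$.

For $i<N$, auxiliary user $i$ spreads the energy $1/N$ over the rest of the frame. It achieves

$$\frac hb\,a_i^h\Big(\frac1N\Big(1-\frac iN\Big)^{h/b}\Big)^b\ge\frac hb\,a_{i+1}.$$

These terms sum to at least $(h/b)(b-a_1)\ge h-1/N$. The total rate is therefore at least $V-3/N$.

*2) Auxiliary users in an arbitrary schedule:* Now fix any schedule with at most $M$ instants. Let $q_i(t)=[\mathbf Q(t)]_{ii}$, so that $\sum_iq_i(t)\le1$. If auxiliary user $i$ switches at $\tau_i'$, concavity bounds its rate by $(h/b)a_i^h\xi_i^b$, where

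$$\xi_i\triangleq(1-\tau_i')^{h/b}\int_0^{\tau_i'}q_i\,dt\le\int_0^1q_i(t)(1-t)^{h/b}dt.$$

In particular, $\sum_i\xi_i\le b$. We use the refined Young inequality [15]

$$a^h\xi^b\le ha+b\xi-h(\sqrt a-\sqrt\xi)^2.$$

It holds because the right side equals $2h\sqrt{a\xi}+(1-2h)\xi$, to which the weighted arithmetic–geometric mean inequality applies. The auxiliary users thus achieve at most $h-\Omega_1$, where

$$\Omega_1\triangleq h^2\sum_i(\sqrt{a_i}-\sqrt{\xi_i})^2.$$

*3) Main users in an arbitrary schedule:* Let main user $i$ switch at $\tau_i$, and define

$$x_i=\int_0^{\tau_i}\sum_{k\le i}q_k\,dt,\qquad y_i=\int_0^{\tau_i}q_i\,dt,\qquad u_i=z(\tau_i)-x_i\ge0.$$

Then $E_i=g_ix_i+h^2y_i$. We have $2\sqrt p\le z(t^-)+p/z(t^-)$, and user $i$ transmits only when $t^-\ge\tau_i$. The main pool therefore achieves at most

$$\int_0^1z(t^-)\,dt+\sum_i\frac{g_ix_i}{z(\tau_i)}+h^2\sum_i\frac{y_i}{z(\tau_i)}.\tag{14}$$

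By (8) with $\alpha=h$, the first term is at most

$$\int_0^1z\,dt-\frac{(1-h)^2}{2(M+1)}\le\int_0^1z\,dt-\frac{1-3h}{2M}.$$

The second term equals $\int_0^1(z-h^2/z)\,dt-\Omega_2$, where

$$\Omega_2\triangleq\sum_i\frac{g_iu_i}{x_i+u_i}.$$

For the third term, put $v(t)=\sum_{i:\tau_i>t}q_i(t)\le1$. Since $z$ is nondecreasing and $z\le1$,

$$\sum_i\frac{y_i}{z(\tau_i)}\le\int_0^1\frac vz\,dt\le\int_0^1\frac{dt}z-\Big(1-\sum_iy_i\Big).$$

Let $\Omega_3\triangleq h^2(1-\sum_iy_i)$. Adding the bounds for all users gives

$$R\le V-\frac{1-3h}{2M}-\Omega_1-\Omega_2-\Omega_3,\tag{15}$$

where each $\Omega_j$ is nonnegative. We claim that $R\le V-D$, with

$$D\triangleq\frac1M\Big(1-\frac{11h}2-7h\log\Big(1+\frac1{5h}\Big)-\frac MN\Big).\tag{16}$$

This follows from (15) if $\Omega_1+\Omega_3\ge1/M=h^4$. We assume the opposite in the next two steps.

*4) Almost every antenna is used before its main user switches:* The assumption gives

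$$\sum_i(\sqrt{a_i}-\sqrt{\xi_i})^2\le h^2,\qquad1-\sum_iy_i\le h^2.$$

By the Cauchy–Schwarz inequality, the first bound implies $\sum_i|a_i-\xi_i|\le2h$. Let $T_i=\int_0^1q_i\,dt$. Then $T_i\ge\max\{\xi_i,y_i\}$ and $\sum_iT_i\le1$. With $m_i\triangleq\min\{y_i,1/N\}$, we obtain

$$\sum_i\Big(\frac1N-m_i\Big)\le\sum_i\Big[\Big(\frac1N-a_i\Big)+|a_i-\xi_i|+(T_i-y_i)\Big]\le3h+h^2\le4h.\tag{17}$$

It follows that

$$x_i\le1-\sum_{k>i}m_k\le\frac iN+4h.\tag{18}$$

*5) Users that share an instant waste harvesting time:* Define

$$r_i=\sum_{k>i,\ \tau_k=\tau_i}m_k,\qquad\hat r_i=\min\{r_i,1/M\}.$$

We have $u_i\ge\tau_i-x_i\ge\int_0^{\tau_i}\sum_{k>i}q_k\,dt\ge r_i$. Also, $z-h^2/z\ge t-h$ and $1/N\le h$, so $g_i\ge(i/N-2h)/N$. Using (18) and $1/M\le h$,

$$\frac{g_iu_i}{x_i+u_i}\ge\frac{g_i\hat r_i}{i/N+5h}\ge\frac{\hat r_i}N\Big(1-\frac{7h}{i/N+5h}\Big).$$

Summing over $i$ yields

$$\Omega_2\ge\sum_im_i\hat r_i-\frac{7h}M\log\Big(1+\frac1{5h}\Big).\tag{19}$$

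Fix $r\ge0$ and a group of main users with a common instant. If some member has $r_i\le r$, let $j$ be the smallest such index. These members then have total mass $r_j+m_j\le r+1/N$. There are at most $M$ groups, and $\sum_im_i\ge1-4h$ by (17). Therefore,

$$\begin{aligned}\sum_im_i\hat r_i&=\int_0^{1/M}\sum_{i:r_i>r}m_i\,dr\\&\ge\int_0^{1/M}\Big(1-4h-Mr-\frac MN\Big)dr=\frac1M\Big(\frac12-4h-\frac MN\Big).\end{aligned}$$

Together with (15) and (19), this proves $R\le V-D$.

*6) Relative loss:* If $D\ge3/N$, then Lemma 3 and the bounds $V\le1+2h$ and $D\le1/M$ give

$$\Lambda_M(N)\ge\frac{D-3/N}{V-3/N}\ge D-\frac3N-\frac{2h}M.$$

If $D<3/N$, the last expression is negative and is again a lower bound. Substituting (16) and $h=M^{-1/4}$ proves (11). ∎

## References

[1] H. Lee, H. Kim, K.-J. Lee, and I. Lee, "Asynchronous designs for multiuser MIMO wireless powered communication networks," *IEEE Syst. J.*, 2019, doi: 10.1109/JSYST.2018.2827077.

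[2] H. Ju and R. Zhang, "Throughput maximization in wireless powered communication networks," *IEEE Trans. Wireless Commun.*, vol. 13, no. 1, pp. 418–428, 2014.

[3] L. Liu, R. Zhang, and K.-C. Chua, "Multi-antenna wireless powered communication with energy beamforming," *IEEE Trans. Commun.*, vol. 62, no. 12, pp. 4349–4361, 2014.

[4] H. Lee, K.-J. Lee, H.-B. Kong, and I. Lee, "Sum-rate maximization for multiuser MIMO wireless powered communication networks," *IEEE Trans. Veh. Technol.*, vol. 65, no. 11, pp. 9420–9424, 2016.

[5] H. Ju and R. Zhang, "Optimal resource allocation in full-duplex wireless-powered communication network," *IEEE Trans. Commun.*, vol. 62, no. 10, pp. 3528–3540, 2014.

[6] X. Kang, C. K. Ho, and S. Sun, "Full-duplex wireless-powered communication network with energy causality," *IEEE Trans. Wireless Commun.*, vol. 14, no. 10, pp. 5539–5551, 2015.

[7] T. A. Zewde and M. C. Gursoy, "NOMA-based energy-efficient wireless powered communications," arXiv:1806.06286, 2018.

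[8] S. Gong *et al.*, "Throughput maximization for asynchronous RIS-aided hybrid powered communication networks," *IEEE Trans. Wireless Commun.*, 2022.

[9] A. Afridi, I. Hameed, C. E. García, and I. Koo, "Throughput maximization of wireless powered IoT network with hybrid NOMA-TDMA scheme: A genetic algorithm approach," *IEEE Access*, 2024, doi: 10.1109/ACCESS.2024.3396497.

[10] C. N. Potts and K. R. Baker, "Flow shop scheduling with lot streaming," *Oper. Res. Lett.*, vol. 8, no. 6, pp. 297–303, 1989.

[11] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, pp. 130–136, 1985.

[12] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, no. 1, pp. 25–38, 1969.

[13] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. Adv. Neural Inf. Process. Syst.*, 2011.

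[14] J. Papandriopoulos and J. S. Evans, "SCALE: A low-complexity distributed protocol for spectrum balancing in multiuser DSL networks," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, pp. 3711–3724, 2009.

[15] F. Kittaneh and Y. Manasrah, "Improved Young and Heinz inequalities for matrices," *J. Math. Anal. Appl.*, vol. 361, no. 1, pp. 262–269, 2010.
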